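# β-Type Learning Automata with 2-State Estimators Have Optimal Regret of Half-Logarithmic Order

Claude

*Autonomous unpublished manuscript*

## Abstract

In a β-type learning automaton, each action has a private estimator that draws one of $m$ states at every trial, and an action with the lowest state is chosen. The known optimality theorem for $m=2$ needs a preset threshold that separates the best action from the others. We determine what this architecture can achieve without such a condition. The updating algorithm may be arbitrary, but it must be the same for every action and every number of actions, and ties are broken uniformly.

We measure regret by its order on the scale of fractional iterates of the logarithm, on which $t$ has order 0 and $\log t$ has order 1. For two states, the best order that can be guaranteed is exactly $1/2$, the order of a function $h$ with $h(h(t))=\log t$. One explicit estimator attains it in every stationary environment with responses in $[0,1]$ and a unique optimal action. No 2-state estimator exceeds it in all Bernoulli environments with two or three actions. For $m\ge3$ the guaranteed order is at most $1-1/(2m-2)$, provided that the estimator uses its earliest responses only through their sum. Under this proviso, no finite number of states guarantees polylogarithmic regret.

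## 1 Introduction

A learning automaton (LA) seeks the best action in an unknown random environment [1]. The β-type LA of Hara and Abe [2] attaches a finite Bayesian estimator to each action, samples a state from every estimator, and chooses an action whose state is lowest. Motivated by devices with few resources, Hara et al. reduced each estimator to two states [3]. They then gave a sufficient condition for optimality: a threshold fixed by the two states should lie between the best action and all the others [4]. A designer who does not know the environment cannot place this threshold. It is therefore natural to ask whether two states can suffice unconditionally, and at what cost.

The β-type LA is a finite-state form of Thompson sampling [5]. With a continuum of states, Thompson sampling makes $O(\log t)$ non-optimal choices in expectation [6], and for Bernoulli responses it meets the Lai–Robbins lower bound [7],[8]. So the question is also whether the unlimited resolution of its samples is necessary.

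The closest earlier work is that of Gore and Kalyanakrishnan [9]. They proved that polylogarithmic regret cannot be guaranteed by indices that depend only on an action's own history and are frozen while it is idle. They also constructed such indices with subpolynomial regret, and identified resampling at every trial as the feature that lets Thompson sampling escape their bound. A β-type LA does resample, so their theorem does not cover it. In another direction, Vial, Shakkottai and Srikant [10] showed that one bit per trial costs asymptotically nothing when a central learner stores and decodes the bits. The selector of a β-type LA stores nothing.

In this study, we keep the architecture of [4] and leave the updating algorithm free. The same algorithm is used for every action and every number of actions. We prove three results.

1. An explicit 2-state estimator is ε-optimal for every ε in every stationary environment with responses in $[0,1]$ and a unique optimal action. Its regret is of half-logarithmic order or better, however small the gaps are.
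2. No 2-state estimator, whatever its memory, has a better order in all Bernoulli environments with two or three actions.
3. No estimator with finitely many states has polylogarithmic regret in all those environments, if after $n$ responses it uses the first $\lfloor\sqrt n\rfloor$ only through their sum.

Two ideas in the lower bound come from elsewhere. One is the change of measure of [7]. The other, from [9], is to compare a three-action environment with the environment formed by its two inferior actions. In [9] the smaller process is embedded exactly in the larger one. Resampling destroys this embedding, and Lemmas 4.4 and 4.5 below replace it.

## 2 Learning Automaton

**(1) Random Environment**

An environment has $r\ge2$ actions. Action $i$ returns independent, identically distributed penalties in $[0,1]$ with mean $\mu_i$. We assume that a unique action $a$, the optimal action, has the least mean. In a *P-model* environment the penalties are 0 or 1, and $\mu_i$ is called the failure probability.

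**(2) Performance**

Trials are numbered $0,1,2,\dots$. Let $T_i(t)$ be the number of choices of $i$ before trial $t$, and let $\phi_i(t)$ be the conditional probability of choosing $i$ at trial $t$. A choice of a non-optimal action is a *mistake*. We put
$$R(t)=\sum_{i\ne a}E[T_i(t)],$$
which equals the usual regret up to constant factors depending on the environment. Non-integer times are rounded down.

**Definition 2.1.** An LA is *optimal in mean* if $E[\phi_a(t)]\to1$. Equivalently, it is ε-optimal in the sense of [4] for every $\varepsilon>0$.

**(3) Scale of Growth**

We use a standard construction of fractional iterates (see [11]). Let
$$\tau(x)=e^x\quad(x\le1),\qquad \tau(x)=e^{\tau(x-1)}\quad(x\ge1),\qquad \sigma=\tau^{-1}.$$
Then $\log t=\tau(\sigma(t)-1)$ for $t\ge e$. The *half-logarithm* $h(t)=\tau(\sigma(t)-\frac12)$ satisfies $h(h(t))=\log t$ there.

**Definition 2.2.** The *order* of an LA in an environment is the supremum of all $\theta\ge0$ such that $R(t)\le\tau(\sigma(t)-\theta)$ for all large $t$.

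We write $A\ll B$ if $\log A=o(\log B)$. As $u\to\infty$,
$$\tau(u)\ll\tau(u+d)\qquad\text{uniformly in } d\ge2^{-u^3}.\tag{1}$$
Indeed, $\tau'\ge\tau$, so $\log\log\tau(u+d)-\log\log\tau(u)\ge d\,\tau(u-2)\to\infty$. We use (1) throughout.

A larger order means faster learning. Any positive order implies $R(t)=t^{o(1)}$. A bound $R(t)=O((\log t)^C)$, or even $R(t)=O(\exp((\log\log t)^C))$, implies order at least 1.

## 3 β-Type Learning Automaton with m-State Estimators

An *$m$-state estimator* is a measurable rule that computes a probability vector $\lambda^n$ on $\{1,\dots,m\}$ from a private random seed and the first $n$ responses of its own action. The rule does not depend on $r$. As in [4], $m$ counts the states that can be drawn. It does not limit the memory used to compute $\lambda^n$.

The interaction with the environment is as follows.

**Step 0:** Give every action a copy of the estimator with an independent seed.

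**Step 1:** At trial $t$, every action $i$ independently draws a state from $\lambda_i^{T_i(t)}$. One of the actions with the lowest state is chosen uniformly at random.

**Step 2:** The chosen action receives a response and updates its vector. Go to Step 1.

We call $T_i(t)$ the *position* of action $i$, and $(\lambda_i^n)_{n\ge0}$ its *tape*. If the responses are sampled in advance, the tapes are independent. Given the tapes, the vector of positions is a Markov chain.

**Definition 3.1.** An estimator is *regular* if $\lambda^n$ depends on the first $\lfloor\sqrt n\rfloor$ responses only through their sum.

The estimators of [4] are regular. So is every rule that depends only on the seed, on $n$ and on the sum of the responses.

We now define a 2-state estimator $\mathcal S$. Its seed $\xi$ is uniform on $[1,2]$. Fix a large integer $j_0$. The *grid points* are the numbers $u=j+i2^{-j^2}$ with integers $j\ge j_0$ and $0\le i<2^{j^2}$. Put $n_u=\lceil\xi\tau(u)\rceil$, and let $\bar X_u$ be the average of the first $n_u$ responses. The point $u$ is *active* if it is an integer multiple of $2^{-\lfloor j^2\bar X_u\rfloor}$.

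Each active point $u$ starts a *block* at position $n_u$. A block consists of a *stop* followed by a *pause*. The maximal intervals of positions outside the blocks are *runs*.

| Part | Number of positions | Probability $\lambda^n(1)$ of state 1 |
|---|---|---|
| stop | $\lceil\tau(u-1+\bar X_u/u)\rceil$ | $1/\tau(\sigma(n)+\frac12)$ |
| pause | $\lceil\tau(u-\frac12+2/u)\rceil$ | $1/2$ |
| run | until the next block | $1$ |

By (1), we can choose $j_0$ so that every block has length at most $\tau(u)$ and is followed by a run of length at least $\tau(u)$. Then $\lambda^n$ depends on the responses at most through a single average $\bar X_u$ with $n/2<n_u\le n$. Hence $\mathcal S$ is regular.

An action *wakes* if it draws state 1 while in a stop. A worse action has more stops and longer ones. Waking ensures that every action keeps being sampled. The pauses give the optimal action time to leave a stop before its rivals start to run.

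## 4 Unconditional Optimality and Its Rate

**Theorem 4.1.** *In every environment of Section 2, the β-type LA with estimator $\mathcal S$ is optimal in mean and has order at least $1/2$.*

**Theorem 4.2.** *Consider any 2-state estimator, or any regular $m$-state estimator with $m\ge3$. Let $0<p_0<\dots<p_{3m-1}<1$ be arbitrary. Then there is a P-model environment with two or three actions, whose failure probabilities are distinct members of this list, in which the order is at most*
$$1-\frac1{2m-2}.$$
*In particular, $R(t)$ is not $O((\log t)^C)$ in that environment for any $C$.*

For $m=2$ the two theorems match.

**Corollary 4.3.** *The largest order that a 2-state estimator can guarantee in all environments of Section 2 is exactly $1/2$.*

### 4.1 Attainability

**Lemma 4.1.** *Use the estimator $\mathcal S$. Fix an environment, an action $b\ne a$ and $\eta\in(0,\frac12)$. For all large $t$ and all integers $N$ with $\tau(\sigma(t)-\frac12+\eta)\le N\le t$,*
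$$\Pr[T_b(t)\ge N]\le N^{-2}.$$

**[Proof of Lemma 4.1]**

Put $x=\sigma(t)$, $y=\sigma(N)$ and $g=(\mu_b-\mu_a)/4$. Define
$$M=\tau(y-2y^{-2}),\quad D=\tau\Big(y-1+\frac{\mu_a+2g}{y}\Big),\quad W=\Big\lceil\tau\Big(x-\frac12+\frac\eta2\Big)\Big\rceil,\quad G=2^{x^3}.$$
Uniformly in $N$, we have
$$G\ll\log N\le\log t\ll W\ll M\ll N,\qquad \log N\ll D.\tag{2}$$
Before trial $t$, each action meets at most $G$ blocks and $G$ runs, and every pause that it meets has length $\ll W$.

We first show that properties (a)–(g) below hold together with probability $1-O(N^{-3})$. Properties (b)–(g) concern trials before $t$.

**(a)** *For $a$ and $b$, the average of the first $n$ responses is within $g$ of its mean for every $n\ge\tau(y-\frac34)$.*

This follows from Hoeffding's inequality. From now on we condition on tapes satisfying (a).

Call a block of $b$ *marked* if its grid point lies in $[y-2y^{-2},\,y-y^{-2}]$. Marked blocks lie between positions $M$ and $N$, and their stops have length at least $D$. Let $J$ be their number, and let $K$ be the number of blocks of $a$ with grid point in $[y-\frac34,x]$. By the definition of active points,
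$$J\ge y^{-2}\,2^{(\mu_a+3g)(y-2)^2-1}-1,\qquad K\le3\cdot2^{(\mu_a+g)x^2}.$$
Since $x\le y+\frac12$, for large $t$ we obtain
$$J>3K.\tag{3}$$

Call a stop of $a$ *thin* if its grid point lies in $[y-\frac34,\sigma(N^{10})]$. Since $\sigma(N^{10})\le y+y^{-2}$, a thin stop has length at most
$$\lceil\tau(y+y^{-2}-1+(\mu_a+g)/y)\rceil\le D/3.$$

**(b)** *Action $b$ does not wake in a marked block.*

The probability of failure is at most $t/\tau(\sigma(M)+\frac12)\le t/\tau(x+\frac\eta2)\le t^{-3}$.

**(c)** *No action spends $W$ trials in one pause, or $W^2$ trials in the last $W$ positions of one run.*

An action in a pause or a run is chosen with probability at least $1/(2r)$ at each trial. By Chernoff's bound, the probability of failure is at most $2rG\,e^{-W/(16r)}$.

**(d)** *$T_i(s)\ge h(\sqrt s)$ for all $i$ and all $s\ge M$.*

At positions below $h(\sqrt s)$ we have $\lambda^n(1)\ge1/\sqrt s$, so the action is chosen with probability at least $1/(r\sqrt s)$. Since $h(\sqrt s)\ll\sqrt s$, failure at a given $s$ has probability at most $re^{-\sqrt s/(8r)}$. We sum this over $s\ge M$.

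Property (d) has two consequences at a trial $s\ge M$. First, each action wakes with probability at most $1/\sqrt s$. Second, a block ends before position $4\tau(u)$, so every occupied block satisfies
$$u\ge z-\tfrac12-z^{-2},\qquad\text{where } z=\sigma(s).\tag{4}$$

Call a trial *critical* if some action is in the last $W$ positions of a run.

**(e)** *No action wakes at a critical trial $s\ge N^{10}$.*

Under (c) there are at most $rGW^2$ critical trials. So the probability that (c) and (d) hold and (e) fails is at most $r^2GW^2N^{-5}$.

**(f)** *If all actions are in stops at a trial $s\ge N^{10}$, then $a$ leaves its stop before any action reaches a run.*

Put $z=\sigma(s)$ and $\ell=\lfloor\tau(z-1+\frac{3}{2z})\rfloor$. By (4), each action has a pause of length at least $\ell$ ahead of it. Thus no action reaches a run in the next $\ell$ trials. In each of these trials, with probability at least $2^{-r}/r$, all actions draw state 2 and $a$ is chosen.

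The stop of $a$ has length at most $\lceil\tau(z-1+1/z)\rceil\ll\ell$, and $\log s\ll\ell$. By Chernoff's bound, given (4) at $s$, failure has probability at most $s^{-2}$. We sum this over $s\ge N^{10}$.

**(g)** *Action $b$ does not cross a whole marked stop while $a$ stays in one thin stop.*

Starting when $b$ enters a marked stop, consider the trials in which all actions draw state 2 and the choice is $a$ or $b$. These choices are independent fair coin tosses. Under (b), action $b$ advances in the stop only at such trials. Failure therefore requires at least $D$ tosses for $b$ against at most $D/3$ for $a$. Over all marked stops, this has probability at most $Ge^{-\Omega(D)}$.

By (2), all these error probabilities are $O(N^{-3})$. It remains to show that (a)–(g) exclude $T_b(t)\ge N$.

Suppose that $T_b(t)\ge N$. Let $e_1<\dots<e_J$ be the trials at which $b$ leaves its marked stops. We have $e_1\ge M$ and $e_{k+1}-e_k>M$. By (b), all actions draw state 2 at trial $e_k$, so none is in a run. By (4), action $a$ is then in one of the $K$ blocks counted above. By (c), each pause of $a$ accounts for at most one $e_k$. We claim that each stop of $a$ accounts for at most two.

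Assume that $a$ is in the same stop at $e_k$, $e_{k+1}$ and $e_{k+2}$. By (g) this stop is not thin, so $e_k>N^{10}$. After $e_k$, action $b$ enters a run of length at least $M$. Let $s$ be the first trial after this entry at which no action is in a run. Then $s\le e_{k+1}$, and some action is in a run at each of the $W$ trials preceding $s$.

Suppose that some action is in a pause at $s$. By (c), it left its stop at a trial $s'\in[s-W,s)$. At $s'$ another action was in a run and drew state 1, so the first action woke. The running action has left its run by trial $s$, so $s'$ is critical. This contradicts (e).

Hence all actions are in stops at $s$. By (f), action $a$ leaves its stop before $b$ reaches another run, and therefore before $e_{k+2}$. This contradiction proves the claim.

It follows that $J\le3K$, contrary to (3). ∎

**[Proof of Theorem 4.1]**

Put $x=\sigma(t)$. Summing Lemma 4.1 over $N$ gives $E[T_b(t)]\le\tau(x-\frac12+\eta)+3$ for large $t$. Since $\eta$ is arbitrary, the order is at least $1/2$.

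For optimality in mean, put $\rho=\lceil\tau(x-\frac14)\rceil=t^{o(1)}$. Each of the following events has probability tending to 1.

- At most $\rho$ mistakes occur before trial $t$. This is Markov's inequality.
- No block of $a$ meets the positions $[t-2\rho^2,t]$. Indeed, a block starting by position $t$ has length at most $\rho$. There are at most $2^{x^3}$ relevant grid points, and the seed puts each $n_u$ in $[t-3\rho^2,t]$ with probability $O(\rho^2/t)$.
- In trials $t-\rho^2,\dots,t$, all waking probabilities are $O(t^{-1/2})$ and no action wakes. This follows from the estimate in (d).

On these events, $a$ is in a run throughout those trials, so an action in a stop cannot move. Thus an action $b\ne a$ that is not in a stop at trial $t$ was in no stop during the preceding $\rho^2$ trials. It was then chosen with probability at least $1/(2r)$ in each of them, yet at most $\rho$ times in total. This has probability $o(1)$.

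So with probability tending to 1, at trial $t$ action $a$ is in a run, all other actions are in stops, and $\phi_a(t)=1-O(t^{-1/2})$. ∎

### 4.2 The Lower Bound

Call the finitely many environments in Theorem 4.2 *test environments*. We name each action by its failure probability. Suppose that the theorem is false. Choose $\theta$ strictly below all the orders in test environments, with $1-\frac1{2m-2}<\theta<1$, and put $\delta=1-\theta$. Then $\theta>\frac12$, and every test environment satisfies
$$1+R(3\tau(x))\ll\tau(x-\theta).\tag{5}$$

Lemmas 4.2–4.5 are proved under this supposition. "W.h.p." means with probability tending to 1 as the scale variable $x$ or $z$ tends to infinity. The value $p_0$ is reserved for the proof of Lemma 4.2. Elsewhere, actions are taken from $p_1,\dots,p_{3m-1}$.

For a tape, write
$$\Lambda^n(k)=\sum_{l\le k}\lambda^n(l),\qquad v^n(k)=\sum_{l\ge k}\lambda^n(l).$$

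**Definition 4.1.** An action is *$(k,\gamma)$-light* if w.h.p. its tape satisfies
$$\Lambda^n(k)\ge1/\tau(\sigma(n)-\gamma)\qquad\text{whenever } z-1\le\sigma(n)\le z.$$

By a finite union bound, the same then holds on $z-C\le\sigma(n)\le z+C$ for any fixed $C$. Every action is $(m,\theta)$-light, because $\Lambda^n(m)=1$. We will reduce $k$ to 1, one step at a time.

**Lemma 4.2.** *Fix $\eta>0$ and a test environment not containing $p_0$. W.h.p., fewer than $\tau(x-\theta)$ mistakes occur before trial $3\tau(x)$, and every non-optimal action $i$ has $T_i(\tau(x))\ge\tau(x-1-\eta)$.*

**[Proof of Lemma 4.2]**

The first assertion follows from (5) and Markov's inequality. The second is the argument of [7]. Put $t=\tau(x)$ and $n=\lceil\tau(x-1-\eta)\rceil=o(\log t)$. The event $\{T_i(t)<n\}$ involves only the first $n$ responses of $i$. Replacing the failure probability of $i$ by $p_0$ therefore changes its probability by a factor of at most $e^{O(n)}=t^{o(1)}$. After the replacement $i$ is optimal, so by (5) the event has probability at most $t^{-1/2}$. ∎

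**Lemma 4.3.** *Let $c<d$, where $d$ is $(k,\gamma)$-light and $\gamma>0$. For each fixed $C$, w.h.p.*
$$\sum_{n:\ z-C\le\sigma(n)\le z}v_c^n(k)\le2\tau(z-\theta)^2.$$
*If $k=m$, the sum may be taken over all $n\le\tau(z)$.*

**[Proof of Lemma 4.3]**

Run the environment $(c,d)$. By Lemma 4.2, w.h.p. action $c$ visits every position in the sum between trials $\tau(z-C)$ and $2\tau(z)$. In this period, w.h.p., the position of $d$ lies between $\tau(z-C-2)$ and $\tau(z-\theta)$, where lightness gives $\Lambda_d(k)\ge1/\tau(z-\theta)$.

While $c$ is at position $n$, the conditional probability of a mistake is then at least $v_c^n(k)/(2\tau(z-\theta))$. The sum of all conditional probabilities of a mistake before trial $2\tau(z)$ has mean $R(2\tau(z))$. By (5), it is w.h.p. at most $\tau(z-\theta)$. This gives the bound.

If $k=m$, then $\Lambda_d(k)=1$ at every position, so no initial positions need to be excluded. ∎

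Given the tapes of two actions $b<c$, their positions $(i,j)$ perform a lattice walk. The next lemma controls this walk when it is restarted from a point that it would not normally visit.

Fix constants $\eta\in(0,\theta-\frac12)$ and $\kappa>1-2\theta$, and put
$$w=z+\kappa,\qquad i_1=\lceil\tau(z-1-2\eta)\rceil,\qquad j_1=\lfloor\tau(z-\theta)\rfloor.\tag{6}$$
The walk *fails* if it visits a point with $i\le\tau(w+\theta)$ and $j\ge\tau(w)$. Let $Q(i,j)$ be the probability of failure from $(i,j)$, given the tapes.

**Lemma 4.4.** *Let $a<b<c<d$ be actions. For the walk of $b$ and $c$,*
$$\sup\{Q(i,j):\ i\ge i_1,\ j\le j_1\}\to0\quad\text{in probability.}$$

**[Proof of Lemma 4.4]**

First, $Q$ is non-increasing in $i$ and non-decreasing in $j$. To see this, start two walks at $(i,j)$ and $(i',j')$, where $i'\le i$ and $j'\ge j$. Always advance a walk whose coordinate sum is least, and move the two together once they meet. The inequalities $i'\le i$ and $j'\ge j$ persist, so the second walk fails whenever the first does. It therefore suffices to treat $Q(i_1,j_1)$.

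Let $P^*$ be the probability, given the tapes, that the walk from $(0,0)$ visits $\{i\le i_1,\ j\ge j_1\}$. The Markov property and (5) give
$$P^*\,Q(i_1,j_1)\le Q(0,0),\qquad E[Q(0,0)]\le\frac{R(3\tau(w+\theta))}{\tau(w)}\le\tau(w)^{-1/2}.\tag{7}$$
Put $n_1=\lceil\tau(z-2\theta)\rceil$. By the choice of $\eta$ and $\kappa$, we have $n_1\ll i_1$ and $n_1\ll\log\tau(w)$.

*Case 1: the estimator is regular.* Consider the modified law in which the first $n_1$ responses of $b$ have failure probability $d$. By Lemma 4.2 in the environment formed by $c$ and $d$, under this law $b$ is w.h.p. chosen fewer than $n_1$ times before trial $3\tau(z-\theta)$. Hence $P^*\to1$ in probability.

The modified law has density at most $e^{O(n_1)}=\tau(w)^{o(1)}$ with respect to the true law. So (7) shows that $Q(i_1,j_1)\to0$ in probability under the modified law.

Now $Q(i_1,j_1)$ uses the tape of $b$ only from position $i_1$ on. By regularity, it depends on the first $\lfloor\sqrt{i_1}\rfloor$ responses of $b$ only through their sum. Under either law, this sum is a binomial variable with parameters $\lfloor\sqrt{i_1}\rfloor-n_1$ and $b$, plus an independent integer in $[0,n_1]$. The two laws of the sum are thus at total variation distance $O(n_1i_1^{-1/4})=o(1)$. The conclusion passes to the true law.

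*Case 2: $m=2$.* We first show that w.h.p. the tape of $b$ has a position $\nu\le i_1$ with $\lambda_b^\nu(1)\le1/j_1$. Run the environment $(a,b)$ until $t=\tau(z-1-2\eta+\theta)$, and note that $j_1\ll t$. By Lemma 4.2, w.h.p. the position of $b$ stays at most $i_1$. If there is no such $\nu$, the conditional probabilities of a mistake then sum to at least $\lfloor t\rfloor/(2j_1)\ge\sqrt t$. By (5), this has probability $o(1)$.

By Lemma 4.3, w.h.p. we also have $\sum_{j<j_1}v_c^j(2)\le2n_1^2$. Fix tapes with these two properties. If $b$ never reaches $\nu$, the walk visits $\{i\le i_1,\ j\ge j_1\}$. If the walk is at $(\nu,j)$, then $c$ is chosen with probability at least
$$(1-1/j_1)\big(1-v_c^j(2)/2\big)\ge(1-1/j_1)\,2^{-v_c^j(2)}.$$
Multiplying over $j<j_1$ gives $P^*\ge\frac14\,2^{-2n_1^2}=\tau(w)^{-o(1)}$. The conclusion follows from (7). ∎

**Lemma 4.5.** *Let $2\le k\le m$ and $\delta<\gamma\le\theta$. Let $a<b<c<d$, where $b$, $c$ and $d$ are $(k,\gamma)$-light. Then $a$ is $(k-1,\gamma')$-light for every $\gamma'<\gamma-2\delta$.*

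**[Proof of Lemma 4.5]**

Choose $\eta\in(0,\theta-\frac12)$ with $\gamma'+\eta<\gamma-2\delta$. Put $y=z-\eta-\gamma'$ and $N=\lfloor\tau(y)\rfloor$. Let $F$ be the event that the tape of $a$ has a position $\nu$ with
$$z-\eta\le\sigma(\nu)\le z,\qquad\Lambda_a^\nu(k-1)<1/N.$$
It suffices to prove that $\Pr[F]\to0$, since finitely many intervals of length $\eta$ cover a unit interval. We show that at such a position, $b$ and $c$ shut out $a$ for $N$ trials with probability at least $N^{-o(1)}$.

*Choice of scales.* Our inequalities allow us to choose a constant $\kappa$ so that $w=z+\kappa$ satisfies
$$\max\{y-\theta,\ z+1-2\theta\}<w<y-1+\gamma.$$
In particular, $z-\theta<w<y<w+\theta$. Define $i_1$ and $j_1$ by (6), and put $B=\tau(w-\gamma)$ and $V=\tau(\sigma(2N)-\gamma)$. Both $B\ll\log N$ and $\log V\ll\log N$, so
$$B^3\log(2V)=o(\log N).\tag{8}$$
By lightness and Lemma 4.3, w.h.p.
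$$\Lambda_b^n(k),\ \Lambda_c^n(k)\ge\frac1V\quad(i_1\le n\le2N),\qquad\sum_{i_1\le n\le\tau(w)}\frac{v_c^n(k)}{\Lambda_c^n(k)}\le2B^3.\tag{9}$$

Run the environment $(a,b,c)$. On $F$, let $S$ be the first trial at which $a$ occupies such a position $\nu$, and let $(i,j)$ be the positions of $b$ and $c$ at that trial. By Lemmas 4.2 and 4.4, on $F$ and outside an event of probability $o(1)$, we have (9) and
$$\tau(z-\eta)\le S\le2\tau(z),\qquad i,j\in[i_1,j_1],\qquad Q(i,j)\le\tfrac14.$$
We condition on tapes and on a past up to $S$ with these properties.

*Shutting out $a$.* Realize the tie-breaking by independent uniform priorities. Generate $N$ steps of the two-action walk of $b$ and $c$ from $(i,j)$. At each step, compare its winner with an independent draw from $\lambda_a^\nu$. The three-action process follows this walk until $a$ first wins. The positions of $b$ and $c$ stay at most $j_1+N\le2N$.

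Condition also on the path of the walk, that is, on its sequence of winners. The steps remain independent. Let $Z_s$ be the winner's state at step $s$, and put $q_s=\Pr[Z_s\ge k\mid\text{path}]$. An action's chance of winning is non-increasing in its state, so conditioning on winning can only favor its low states. By (9), $\Pr[Z_s\le k\mid\text{path}]\ge1/V$.

Action $a$ draws a state at least $k$ with probability at least $1-1/N$. It then loses surely if $Z_s<k$, and with probability at least $\frac12$ if $Z_s=k$. So it loses step $s$ with conditional probability at least
$$\Big(1-\frac1N\Big)\max\Big\{1-q_s,\ \frac1{2V}\Big\}\ge\Big(1-\frac1N\Big)(2V)^{-2q_s}.\tag{10}$$
For $q_s\le\frac12$ this inequality follows from $1-q_s\ge4^{-q_s}$. For $q_s>\frac12$ it follows from the second term of the maximum.

*Bounding the sum of the $q_s$.* We now average over the path. At a point $(n',n)$ of the walk, both states are at least $k$ with probability $v_b^{n'}(k)v_c^n(k)$. At the same point, $c$ wins with probability at least $\frac12v_b^{n'}(k)\Lambda_c^n(k)$. The first probability is therefore at most $2v_c^n(k)/\Lambda_c^n(k)$ times the second.

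Action $c$ wins at most once from each position. By (9), the sum of $q_s$ over the steps at which its position is below $\tau(w)$ has mean at most $4B^3$. With probability at least $\frac12$, this sum is at most $16B^3$ and the walk does not fail. In that case the sum includes all $N$ steps, because the position of $b$ is at most $2N\le\tau(w+\theta)$.

By (10) and (8), action $a$ loses all $N$ trials with probability at least $\frac18(2V)^{-32B^3}=N^{-o(1)}$. Hence
$$R(2\tau(z)+N)\ge(\Pr[F]-o(1))\,N^{1-o(1)}.$$
By (5), the left side is at most $\tau(\max\{y,z\}-\theta)\ll N$. Thus $\Pr[F]\to0$. ∎

**[Proof of Theorem 4.2]**

Put $\gamma_k=\theta-(m-k)(2\delta+\eta)$. Since $(2m-2)\delta<1$ and $\delta<\theta$, we can choose $\eta>0$ so small that $\gamma_2>\delta$ and $\gamma_1>-\theta$.

We claim that $p_1,\dots,p_{3k-1}$ are $(k,\gamma_k)$-light for $k=m,m-1,\dots,1$. This is true for $k=m$. The step from $k$ to $k-1$ is Lemma 4.5 with $(b,c,d)=(p_{3k-3},p_{3k-2},p_{3k-1})$. In particular, $p_2$ is $(1,\gamma_1)$-light.

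Run the environment $(p_1,p_2)$ and put $t=\tau(x)$. By Lemma 4.2, w.h.p. the position of $p_2$ lies between $\tau(x-2)$ and $\tau(x-\theta)$ in all trials from $t/2$ to $t$. By lightness, w.h.p. each of these trials is a mistake with conditional probability at least
$$\frac1{2\tau(x-\theta-\gamma_1)}=t^{-o(1)}.$$
So $R(t)\ge t^{1-o(1)}$, which contradicts (5). ∎

## 5 Discussion

Both proofs reflect the same informal balance. Suppose that a 2-state estimator has regret about $f(t)$. An estimator cannot know whether its action is optimal, so it can afford to yield at only about $f(n)$ of its first $n$ positions. By trial $t$ an inferior action is near position $f(t)$, and so it offers about $f(f(t))$ chances to release an optimal action that is stuck. The release must fail with probability at most about $1/t$, which takes about $\log t$ chances. This leads to $f(f(t))\approx\log t$, and the pauses of $\mathcal S$ are sized accordingly.

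The results have the following limits.

- The estimator $\mathcal S$ keeps counters and is not the Bayesian update of [4]. Its guarantee is asymptotic, and we make no claim about practical speed.
- Theorem 4.1 gives convergence of $\phi_a(t)$ in mean. It does not assert the almost sure convergence that [4] obtains under its threshold condition.
- Theorem 4.2 requires one estimator to serve both two and three actions. It does not cover estimators designed for one known value of $r$.

Two questions remain open. For regular estimators with $m\ge3$, the best guaranteed order lies between $1/2$ and $1-1/(2m-2)$, and we do not know its value. We also do not know whether regularity, which is used only in Lemma 4.4, can be dropped when $m\ge3$.

## 6 Conclusion

With a suitable updating algorithm, a β-type LA with 2-state estimators needs no separating threshold. It is optimal in mean in every stationary environment with responses in $[0,1]$ and a unique optimal action. When one estimator serves every number of actions, the best order of regret that two states can guarantee is exactly that of the half-logarithm. For regular estimators, no finite number of states recovers the logarithmic regret of Thompson sampling, or any power of it.
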